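# Sampling Spin Glasses with the Vanilla Score: Data-Based Initialization Succeeds Throughout the Low-Temperature Phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spherical pure $p$-spin glass at low temperature is a standard example of a hard sampling problem. It has exponentially many local maxima, and the ones that matter are believed to be impossible to find efficiently. We prove that a constant number of samples removes the difficulty. For every $p\ge3$ and every temperature below the critical one, the Langevin diffusion started from $M$ samples and run for any time $T\gg N$ reaches a total variation error that vanishes as $M\to\infty$, uniformly in large dimension $N$. We compute the limiting error exactly. The threshold is sharp, since slightly above the critical temperature exponentially many samples are needed. As a consequence, vanilla score matching learns to sample the entire low-temperature phase in polynomial time. The proof shows that the dynamics equilibrate inside pure states in polynomial time, and extends Subag's description of these states from very low temperatures to the whole phase.

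## 1 Introduction

Koehler and Vuong [KV24] showed that multimodality need not prevent sampling with the vanilla score $\nabla\log\mu$. If $\mu$ is a mixture of a few strongly log-concave measures, it suffices to start the Langevin dynamics from the empirical distribution of a few samples. Later work treated mixtures of Poincaré measures and chains with a higher-order spectral gap [KLV25, HMRW25]. These hypotheses have been checked for models whose modes are described by a few explicit order parameters, such as low-rank Ising models.

Koehler and Vuong asked how far the method extends. We study this question for the spherical pure $p$-spin glass in its replica symmetry breaking phase. There are several reasons to expect failure there:

1. The energy has exponentially many local maxima [ABČ13], and at low temperature the spectral gap is exponentially small [GJ19].
2. The relevant maxima lie above the energy that any Lipschitz algorithm can reach [HS23].
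3. Already at higher temperatures, the measure shatters into exponentially many clusters [AMS23], which no small data set can cover.

We show that data-based initialization nevertheless works at every temperature below the critical one. For this algorithm, cooling through the glass transition turns an exponentially hard problem into an easy one.

### 1.1 Our Results

Fix $p\ge3$. Let $S_N$ be the sphere of radius $\sqrt N$ in $\mathbb R^N$, with uniform probability measure $d\sigma$ and overlap $R(\sigma,\sigma')=\langle\sigma,\sigma'\rangle/N$. For i.i.d. standard Gaussians $g_{i_1\dots i_p}$, define
$$H(\sigma)=N^{-\frac{p-1}2}\sum g_{i_1\dots i_p}\sigma_{i_1}\cdots\sigma_{i_p},\qquad Z(A)=\int_Ae^{\beta H}d\sigma,\qquad \mu(A)=\frac{Z(A)}{Z},$$
where $Z=Z(S_N)$. Let $P_t$ be the Langevin semigroup on $S_N$, with generator $\Delta+\beta\nabla H\cdot\nabla$.

We need the constants of the Crisanti–Sommers solution [CS92]. Let $z>0$ solve $\frac{(1+z)\log(1+z)-z}{z^2}=\frac1p$, and set
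$$y=\frac1{\sqrt{p(1+z)}},\qquad E_0=(p+z)y,\qquad \theta=zy,\qquad \beta_c^2=\frac{(1+z)^{p-1}}{p\,z^{p-2}}.$$
Here $E_0$ is the ground state energy and $\beta_c$ is the critical inverse temperature. For $\beta>\beta_c$, define $q\in(\frac z{1+z},1)$ and the Parisi parameter $m\in(0,1)$ by
$$\beta q^{p/2-1}(1-q)=y,\qquad m=z(1-q)/q .$$

Let $\nu_{\rm sample}$ be the empirical distribution of $M$ i.i.d. samples from $\mu$. Then $\nu_{\rm sample}P_T$ is the law of the output *conditional on the data*. If it is close to $\mu$, the same data can be reused for as many new samples as desired. Expectations below are over $H$ and the data.

**Theorem 1.** *Fix $p\ge3$, $\beta>\beta_c$ and $M\ge1$. There is $c=c(p,\beta)>0$ such that, if $T/N\to\infty$ and $T\le e^{cN}$, then*
$$\lim_{N\to\infty}\mathbb E\,d_{TV}(\nu_{\rm sample}P_T,\mu)=e(M):=\mathbb E\Big(1-\frac{\mathrm{Bin}(M,W)}{MW}\Big)_+ .$$
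*Here $W\sim\mathrm{Beta}(1-m,m)$ for odd $p$, and $2W\sim\mathrm{Beta}(1-m,m)$ for even $p$. Without the upper bound on $T$, the limit superior is at most $e(M)$. As $M\to\infty$,*
$$e(M)\asymp\begin{cases}M^{-(1-m)}&m>1/2,\\ M^{-1/2}\log M&m=1/2,\\ M^{-1/2}&m<1/2.\end{cases}$$

So the number of samples does not grow with the dimension. Its exponent in the accuracy diverges as $\beta\downarrow\beta_c$, because then $m\uparrow1$.

Theorem 1 follows from a description of the modes and of the dynamics inside them. Set
$$r_*=\sqrt q,\quad \alpha=(1-m)q^p,\quad b_N=NE_0-\frac{\log N}{2\theta},\quad F=\frac12\Big[\beta^2(1-\alpha)+\frac{\log(1+z)}m+\log(1-q)\Big].$$
Let $\mathcal C_L$ be the set of critical points $x$ of $H$ on $S_N$ with $H(x)\ge b_N-L$. Define the band $B_x=\{\sigma:|R(\sigma,x)-r_*|\le\delta\}$ and the state $\mu_x=\mu(\cdot\mid B_x)$.

**Theorem 2.** *For every $p\ge3$ and $\beta>\beta_c$ there are $\delta,c>0$ such that the following hold.*

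*(a) Boundedly many states carry the measure:*
$$\lim_{L\to\infty}\limsup_{N\to\infty}\mathbb E\,\mu\Big(S_N\setminus\bigcup_{x\in\mathcal C_L}B_x\Big)=0 .$$
*For fixed $L$, the variables $|\mathcal C_L|$ and $\max_{x\in\mathcal C_L}1/\mu(B_x)$ are tight. So is $\log Z-NF+\frac{\log N}{2m}$.*

*(b) Each state mixes from a typical point. If $L$ is fixed, $T/N\to\infty$ and $T\le e^{cN}$, then*
$$\max_{x\in\mathcal C_L}\int d_{TV}(\delta_\sigma P_T,\mu_x)\,\mu_x(d\sigma)\to0\quad\text{in probability.}$$

The guarantee survives discretization and $L_2$ score error. This gives a learning algorithm that never sees $H$.

**Corollary 3.** *Fix $p\ge3$, $\beta>\beta_c$ and $M\ge 1$. Fit a score by vanilla score matching on $N^{O(p)}$ samples from $\mu$. Then run $\tilde O(N^3)$ steps of Langevin Monte Carlo from $M$ further samples, as specified in Appendix H. The conditional law $\hat\mu$ of the output satisfies $\limsup_N\mathbb E\,d_{TV}(\hat\mu,\mu)\le e(M)$.*

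Finally, $\beta_c$ cannot be replaced by a smaller number.

**Proposition 4.** *For every $p\ge3$ there is $\beta_1<\beta_c$ with the following property. For each $\beta\in(\beta_1,\beta_c)$ there is $c>0$ such that $\mathbb E\,d_{TV}(\nu_{\rm sample}P_T,\mu)\to1$ whenever $M,T\le e^{cN}$.*

### 1.2 Further Discussion

**Related work on sampling and dynamics.** Polynomial-time samplers for spin glasses have been developed in the replica symmetric phase, both on the sphere [GJ19, HMP24, HMRW25] and for the Sherrington–Kirkpatrick model [DHMR26]. At low temperature, relaxation inside a state was predicted by Barrat, Burioni and Mézard [BBM96]. Dembo and Subag [DS20] derived limiting equations for the dynamics near critical points on bounded time intervals. Such equations describe macroscopic observables and do not control total variation.

For the low-temperature Sherrington–Kirkpatrick model, [OAI26] proves mixing from a typical sample in time $\exp(N^{1-c})$. Fast mixing from suitable initializations is known in models with two symmetric phases [GS22, GGY26]. To our knowledge, Theorem 2(b) is the first polynomial total variation bound for the dynamics of a mean-field spin glass throughout a replica symmetry breaking phase.

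**Related work on statics.** For sufficiently large $\beta$, Theorem 2(a) is due to Subag [Sub17]. We follow his strategy of comparing bands by the Kac–Rice formula, and we use his uniform concentration argument for replicated free energies [Sub24]. The new point is to exclude all other contributions for every $\beta>\beta_c$. Proposition 4 is an application of the Franz–Parisi method of [AMS23, AAS25], included to locate the threshold.

**Questions for future work.** We expect that time $O(\log N)$ suffices in Theorem 2(b), but our method does not give this. We also do not treat $\beta=\beta_c$ or mixed models.

## 2 Technical Overview

**Notation.** Constants $c,C>0$ depend only on $p,\beta$ unless indicated otherwise. "W.h.p." means with probability tending to one. Derivatives on spheres are Riemannian. A measure $\nu$ satisfies the weak Poincaré inequality $\mathrm{WPI}(K,\epsilon)$ if
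$$\operatorname{Var}_\nu f\le K\int|\nabla f|^2d\nu+\epsilon\qquad\text{for all smooth } f \text{ with } |f|\le1 .$$

**Known results.** A *mixture* is a polynomial $\xi$ with nonnegative coefficients and $\xi(0)=0$. Its Hamiltonian $H_\xi$ is the centered Gaussian field on $S_N$ with covariance $N\xi(R(\sigma,\sigma'))$. Besides textbook tools, we use three theorems.

**Fact A** (Crisanti–Sommers formula [Tal06, Che13]). *For every mixture $\xi$,*
$$\lim_N\frac1N\mathbb E\log\int e^{H_\xi}d\sigma=\inf_\zeta\frac12\Big[\int_0^1\xi'\zeta\,dt+\int_0^{\hat q}\frac{dt}{\hat\zeta(t)}+\log(1-\hat q)\Big].$$
*The infimum is over distribution functions $\zeta$ on $[0,1]$ with $\zeta(\hat q)=1$ for some $\hat q<1$, and $\hat\zeta(t)=\int_t^1\zeta$.*

**Fact B** (Subag and Zeitouni [SZ17]). *The sequence $\max_{S_N}H-b_N$ is tight.*

**Fact C** (Huang, Mohanty, Rajaraman and Wu [HMRW25]). *Let $\xi$ be a mixture with $\xi'(0)=0$ and $\xi''(t)<(1-t)^{-2}$ on $[0,1)$. There are $K<\infty$ and $\epsilon_N\to0$ such that w.h.p. the measure proportional to $e^{H_\xi}d\sigma$ satisfies $\mathrm{WPI}(K,\epsilon_N)$.*

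### 2.1 Proof sketch

**Locating the mass.** Suppose a set $A$ avoids the bands around all deep critical points but has nearly full free energy. If $A$ has a heavy spherical cap, Ramsey's theorem gives many replicas in it with equal pairwise overlaps. Their barycenter must have squared norm about $qN$ and must point to a deep critical point, which is a contradiction. If $A$ has no heavy cap, then adding a small independent Hamiltonian raises its free energy at the annealed rate. Since $m<1$, that rate is faster than Fact A allows.

**Counting the states.** Critical points at height $b_N+v$ have intensity $O(e^{-\theta v})$. Each band has relative mass about $e^{\theta v/m}$. Since $m<1$, the sum over $v\to-\infty$ converges.

**Inside a state.** The slice at latitude $r_*$ around a critical point is itself a mixed spin glass. It satisfies the high-temperature hypothesis of Fact C for *every* $\beta>\beta_c$. A cutoff argument carries the inequality from this one slice to the whole band.

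### 2.2 Technical ingredient: weak Poincaré inequalities and typical starts

A weak Poincaré inequality normally gives mixing only from warm starts. It cannot detect small traps, and a single data point is far from warm. The next lemma shows that for a *typical* starting point, a small additive error in the inequality is enough.

**Lemma 5.** *Let $\mu\propto e^{-V}$ on $S_N$, with $V$ smooth and $\nabla^2V\succeq-K_0$. Suppose $\mu_B=\mu(\cdot\mid B)$ satisfies $\mathrm{WPI}(K,\epsilon)$. Then for $T\ge2$,*
$$\Big(\int d_{TV}(\delta_\sigma P_T,\mu_BP_T)\,\mu_B(d\sigma)\Big)^2\le\frac{C(K_0)\,KN}{T\mu(B)}+8\epsilon .$$

## A Organization of Appendix

Appendix B collects preliminaries and the computations with the model's constants. Appendix C proves Lemma 5. Appendix D counts critical points, and Appendix E shows that their bands carry the measure. Appendix F analyzes a single band. Appendix G proves Theorems 1 and 2, Appendix H proves Corollary 3, and Appendix I proves Proposition 4. Except in Appendix I, $\beta>\beta_c$.

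## B Preliminaries

### B.1 Gaussian estimates

The usual net bound on the injective norm of a Gaussian tensor gives $\mathbb E\sup|H|^2\le CN^2$. It also gives, w.h.p.,
$$\sup_{S_N}\|\nabla^jH\|_{\rm op}\le CN^{1-j/2},\qquad 0\le j\le3, \tag{1}$$
for both Euclidean and Riemannian derivatives. The same holds for pure Hamiltonians of any fixed degree.

If $G$ is a Gaussian field of variance at most $v$, then each tail of $\log\int e^Gd\nu$ at distance $t$ from its mean is at most $e^{-t^2/2v}$. We call this *concentration*.

Let $\zeta$ equal $m$ on $[0,q)$ and $1$ on $[q,1]$. Fact A with this $\zeta$, together with concentration, shows that for each $\beta'>0$, w.h.p.
$$\frac1N\log\int e^{\beta'H}d\sigma\le F+\frac{(\beta'^2-\beta^2)(1-\alpha)}2+o(1). \tag{2}$$

### B.2 Expansion around a point

Fix $x\in S_N$ and let $n=N-1$. Write $\sigma=rx+\sqrt{(1-r^2)N/n}\,\tau$, where $r=R(\sigma,x)$ and $\tau\in S_n\subset x^\perp$. Under $d\sigma$, the point $\tau$ is uniform and independent of $r$. The latitude $r$ has density $c_N(1-r^2)^{(N-3)/2}$ with $c_N\asymp\sqrt N$.

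Grouping the terms of $H$ by their degree in $\tau$ gives
$$H(\sigma)=r^pH(x)+r^{p-1}\langle\nabla H(x),\sigma\rangle+H^x(\sigma). \tag{3}$$
The objects $H(x)\sim N(0,N)$, $\nabla H(x)\sim N(0,pI_n)$ and $H^x$ are independent. Moreover,
$$\beta H^x(\sigma)=G_r(\tau):=\sqrt{N/n}\sum_{j=2}^p\gamma_j(r)H_j(\tau),\qquad\gamma_j(r)=\beta\binom pj^{1/2}r^{p-j}(1-r^2)^{j/2},$$
where the $H_j$ are independent pure $j$-spin Hamiltonians on $S_n$. So $G_r$ has covariance $N\xi_r(R(\tau,\tau'))$, with $R(\tau,\tau')=\langle\tau,\tau'\rangle/n$ and
$$\xi_r(t)=\sum_j\gamma_j(r)^2t^j=\beta^2\big[(r^2+(1-r^2)t)^p-r^{2p}-pr^{2p-2}(1-r^2)t\big].$$

### B.3 The central slice is at high temperature

**Lemma 6.** *We have $z>p-2$ and $\xi_{r_*}(1)<1/2$. Also $\xi_{r_*}''(t)<(1-t)^{-2}$ on $[0,1)$.*

*Proof.* The equation for $z$ reads $\int_0^1\frac{1-t}{1+zt}dt=\frac1p$. The integral decreases in $z$, and by Jensen's inequality it exceeds $\frac1{2+2z/3}$. Hence $z>\frac32(p-2)$. For $p=3$ we also have $z>1.6$, since the integral at $1.6$ exceeds $0.34$.

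Let $Y(u)=\beta u^{p/2-1}(1-u)$. Its derivative is negative for $\frac{p-2}p<u<1$, and $\frac z{1+z}>\frac{p-2}p$. Since $Y(\frac z{1+z})=y\beta/\beta_c$, the number $q$ is well defined. With $u=q+(1-q)t$,
$$(1-t)^2\xi_{r_*}''(t)=p(p-1)Y(u)^2\le p(p-1)y^2=\frac{p-1}{1+z}<1 .$$

At $r=r_*$ we have $\gamma_2^2=\frac{p-1}{2(1+z)}$ and $\gamma_{j+1}^2/\gamma_j^2=\frac{p-j}{j+1}\cdot\frac mz<\frac29$. Thus $\xi_{r_*}(1)\le\frac12\cdot\frac{9(p-1)}{7(1+z)}$. The last fraction is below one by the lower bounds on $z$. ∎

### B.4 Free energy as a function of latitude

Define $\Phi(r)=\beta E_0r^p+\frac12\log(1-r^2)+\frac12\xi_r(1)$.

**Lemma 7.** *We have $\Phi(r_*)=F$, $\Phi'(r_*)=0$ and $\Phi''(r_*)<0$. There is a continuous $U$ on $[0,1)$, tending to $-\infty$ at $1$, with $U(0)=U(r_*)=F$ and $U<F$ elsewhere, such that for all $r\in[0,1)$ and $\rho>0$,*
$$\limsup_N\frac1N\mathbb E\log\int_{r\le R(\sigma,x)\le r+\rho}e^{\beta H^x}d\sigma\le U(r)-\beta E_0r^p+C\rho . \tag{4}$$

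*Proof.* The $\gamma_j$ are Lipschitz. So the left side of (4) is at most $\frac12\log(1-r^2)+C\rho$ plus the limiting free energy of the mixture $\xi_r$. Put $u=r^2$.

For $r\ge r_*$, Jensen's inequality lets us take $U=\Phi$. Differentiation gives
$$2(1-u)\frac{d\Phi}{du}=pE_0Y-p(p-1)Y^2-1=-p(p-1)(Y-y)\Big(Y-\frac{1+z}{p-1}y\Big).$$
We know that $Y(q)=y$, that $Y'<0$ on $[q,1)$, and that $\frac{1+z}{p-1}>1$. So $r_*$ is a nondegenerate local maximum of $\Phi$, and $\Phi$ strictly decreases on $[r_*,1)$.

For $r\le r_*$, apply Fact A with the trial function $t\mapsto\zeta(u+(1-u)t)$. This gives (4) with
$$U(r)=\beta E_0u^{p/2}+\frac12\Big[\beta^2\int_u^1p(t^{p-1}-u^{p-1})\zeta(t)\,dt+\int_u^q\frac{dt}{\hat\zeta(t)}+\log(1-q)\Big].$$
This equals $F$ at $r=0$ and $\Phi(r_*)$ at $r=r_*$. For $u>0$, integration by parts and rescaling give
$$U(r)-F=\beta u^{p/2}\big(E_0-Q(\ell_u)\big),\qquad Q(\ell)=\frac12\int_0^1\Big(p(p-1)t^{p-2}\ell+\frac1\ell\Big)dt,$$
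where $\ell_u(t)=\beta u^{p/2-1}\hat\zeta(ut)$ is positive and affine.

We have $\ell_q(t)=y(1+z(1-t))$. The definition of $z$ gives
$$\int\ell_q^{-2}=p=\int p(p-1)t^{p-2},\qquad\int\ell_q^{-1}=E_0=\int p(p-1)t^{p-2}\ell_q .$$
So $Q(\ell_q)=E_0$, and the derivative of $Q$ at $\ell_q$ vanishes in the directions $1$ and $\ell_q$. These span the affine functions, and $Q$ is strictly convex. For $u<q$ we have $\ell_u\ne\ell_q$, because $\ell_u(0)/\ell_u(1)=\hat\zeta(0)/\hat\zeta(u)$ is strictly increasing in $u$. Hence $U(r_*)=F$, and $U<F$ on $(0,r_*)$. ∎

**Choice of $\delta$.** Note that $\beta r_*^p=\theta/m>\theta$. Fix $\delta<\frac12\min(r_*,1-r_*)$ so small that, for some constants $\bar\xi,\theta'$ and all $|r-r_*|\le\delta$,
$$F-\Phi(r)\asymp(r-r_*)^2,\qquad\xi_r(1)\le\bar\xi<\tfrac12,\qquad\beta r^p\ge\theta'>\theta . \tag{5}$$

## C Mixing from a Typical Point

*Proof of Lemma 5.* Let $p_t(\sigma,\sigma')$ be the transition density with respect to $\mu$. It is smooth, positive and symmetric.

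The Bakry–Émery curvature is at least $-K_0$, and the diameter is $\pi\sqrt N$. The log-Harnack inequality [BGL14, Section 5.6] therefore gives $\mathrm{KL}(\delta_\sigma P_1\|\delta_{\sigma'}P_1)\le C(K_0)N$. By convexity, the same bound holds for $\mathrm{KL}(\delta_\sigma P_1\|\mu)$.

Let $\Psi_t(\sigma)=\sqrt{p_t(\sigma,\cdot)}\in L^2(\mu)$. By entropy dissipation and the symmetry of $p_t$,
$$-\frac d{dt}\int\mathrm{KL}(\delta_\sigma P_t\|\mu)\,\mu(d\sigma)=4\int\|\nabla\Psi_t\|^2d\mu ,$$
with the Hilbert–Schmidt norm on the right. So some $t\in[1,T]$ satisfies $\int\|\nabla\Psi_t\|^2d\mu\le C(K_0)N/T$.

We now use the classical Gaussian embedding of Hilbert space into bounded functions. Let $(e_i)$ be an orthonormal basis of $L^2(\mu)$ and let $g_i$ be independent standard Gaussians. Set $f(\sigma)=\sum_{i\le k}g_i\langle\Psi_t(\sigma),e_i\rangle$. Apply the weak Poincaré inequality to $\cos f$ and $\sin f$, and add:
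$$\iint\big(1-\cos(f(\sigma)-f(\sigma'))\big)d\mu_Bd\mu_B\le\frac K{\mu(B)}\int|\nabla f|^2d\mu+2\epsilon .$$
Average over the $g_i$ and let $k\to\infty$. With $d(\sigma,\sigma')=\|\Psi_t(\sigma)-\Psi_t(\sigma')\|$, we get
$$\iint(1-e^{-d^2/2})\,d\mu_Bd\mu_B\le\frac{C(K_0)KN}{T\mu(B)}+2\epsilon .$$
Since $d^2\le2$, the integrand is at least $d^2/4$. Also $d_{TV}(\delta_\sigma P_T,\delta_{\sigma'}P_T)\le d_{TV}(\delta_\sigma P_t,\delta_{\sigma'}P_t)\le d(\sigma,\sigma')$. Convexity of total variation and Jensen's inequality finish the proof. ∎

## D Deep Critical Points

Let $\mathcal D$ be the set of critical points with $|H(x)/N-E_0|\le\eta$. Write $v_x=H(x)-b_N$.

**Lemma 8.** *For a sufficiently small constant $\eta>0$, the following hold.*

*(i) Let $\Psi(v,H^x)\ge0$ be measurable and independent of the choice of coordinates on $x^\perp$. Then, for any fixed $x_0\in S_N$,*
$$\mathbb E\sum_{x\in\mathcal D}\Psi(v_x,H^x)\le C\int_{-\eta N}^\infty e^{-\theta v}\big(\mathbb E\,\Psi(v,H^{x_0})^2\big)^{1/2}dv .$$

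*(ii) W.h.p., distinct points of $\mathcal D$ are at distance at least $c\sqrt N$.*

*(iii) For each $\epsilon>0$ there is $\eta'>0$ such that, w.h.p., every $x$ with $H(x)\ge N(E_0-\eta')$ is within $\epsilon\sqrt N$ of $\mathcal D$.*

*Proof.* (i) Given $H(x)=Nu$, the Hessian at $x$ is
$$\sqrt{p(p-1)}\,\big(\sqrt{n/N}\,\mathbf W-aI\big),\qquad a=u\sqrt{p/(p-1)} .$$
Here $\mathbf W$ is an $n\times n$ GOE matrix, determined by $H^x$, with limiting spectrum $[-2,2]$. At $u=E_0$ we have $a=w+1/w$ with $w=\sqrt{(1+z)/(p-1)}>1$. So for small $\eta$, $a$ stays above $2$ by a fixed margin.

Let $\Omega(a)=\int\log|a-\lambda|\,\mu_{sc}(d\lambda)$, where $\mu_{sc}$ is the semicircle law. Choose a smooth $f\ge\log|a-\cdot|$ with bounded derivatives and with equality near $[-2,2]$. Then $\operatorname{tr}f(\sqrt{n/N}\,\mathbf W)$ is an $O(1)$-Lipschitz function of standard Gaussians. Its mean is $n\Omega(a)+O(1)$, by the standard expansion for smooth linear statistics [Sch05]. So the determinant of the Hessian has $L^2$ norm at most $C(p(p-1))^{N/2}e^{N\Omega(a)}$, uniformly in $u$.

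The area of $S_N$ is of order $(2\pi e)^{N/2}$, and the density of $\nabla H(x)$ at zero is $(2\pi p)^{-n/2}$. The weighted Kac–Rice formula [AW09, Chapter 6] and Cauchy–Schwarz bound the expected sum by
$$C\sqrt N\int_{|u-E_0|\le\eta}e^{N\Sigma(u)}\big(\mathbb E\Psi^2\big)^{1/2}du,\qquad\Sigma(u)=\frac{1+\log(p-1)-u^2}2+\Omega(a).$$

For $w>1$ we have $\Omega(w+1/w)=\log w+\frac1{2w^2}$ and $\Omega'(w+1/w)=1/w$. These give $\Sigma(E_0)=0$ and $\Sigma'(E_0)=-\theta$, so our $E_0$ and $\theta$ agree with the constants in [SZ17]. Since $\Sigma$ is concave on the range of integration, $e^{N\Sigma(u)}\le\sqrt Ne^{-\theta v}$ for $v=Nu-b_N$. Substituting $du=dv/N$ proves (i).

(ii) The top eigenvalue of $\mathbf W$ has exponentially small upper tails. So there are $\kappa,c>0$, independent of small $\eta$, such that the Hessian is $\preceq-\kappa I$ except with probability $e^{-cN}$. By (i), the expected number of exceptions in $\mathcal D$ is at most $Ce^{\theta\eta N-cN/2}$. Fix $\eta$ so that this tends to zero.

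By (1), w.h.p. $H$ then has second derivative at most $-\kappa/2$ along every unit-speed geodesic leaving a point of $\mathcal D$, up to length $c\sqrt N$. There is no other critical point within this distance.

(iii) We may assume $\epsilon<c$. Take $\eta'<\min(\eta,\kappa\epsilon^2/8)$. By Fact B, w.h.p. $\max H\le N(E_0+\eta')$. Let $x'$ maximize $H$ on the connected component of $\{H\ge H(x)\}$ that contains $x$. Then $x'\in\mathcal D$. At geodesic distance $\epsilon\sqrt N$ from $x'$ we have $H\le N(E_0+\eta'-\kappa\epsilon^2/4)<H(x)$. So the component lies within that distance of $x'$. ∎

Part (i) shows that $|\mathcal C_L|$ is tight. It also gives a **transfer principle**. If a rotation-invariant property of $H^{x_0}$ fails with probability at most $\epsilon$, then it holds at every $x\in\mathcal C_L$ with probability at least $1-C_L\sqrt\epsilon-o(1)$.

## E The Bands Carry the Measure

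Let $A=S_N\setminus\bigcup_{x\in\mathcal D}B_x$. An *$a$-cap* is a set $\{\sigma:R(\sigma,\sigma^0)\ge a\}$ with $\sigma^0\in S_N$.

**Lemma 9.** *For every $a\in(0,1)$ there is $c_1>0$ such that, w.h.p., every $a$-cap $\mathcal K$ satisfies $Z(A\cap\mathcal K)\le e^{N(F-c_1)}$.*

*Proof.* Constants here may depend on $a$. Let $k$ be a large constant and $\rho=8/(ak)$. For $x\in S_N$ and $r\in[a,1]$, let $\mathcal T(x,r)$ be the set of tuples $(\sigma^1,\dots,\sigma^k)$ with
$$|R(\sigma^i,x)-r|\le\rho,\qquad|R(\sigma^i,\sigma^j)-r^2|\le\rho\quad(i\ne j).$$
Let $\mathcal N$ be a net of at most $(Ck)^N$ pairs $(x,r)$, with mesh $\sqrt N/k$ in $x$ and $1/k$ in $r$.

*Step 1: a uniform bound, as in [Sub24].* We claim that w.h.p., for all $(x,r)\in\mathcal N$,
$$\frac1{kN}\log\int_{\mathcal T(x,r)}e^{\beta\sum_iH(\sigma^i)}\le U(r-\rho)-\beta r^p\Big(E_0-\frac{H(x)}N\Big)+C\sqrt{\frac{\log k}k}. \tag{6}$$

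On $\mathcal T(x,r)$ we have $|\frac1k\sum\sigma^i-rx|^2\le N(1/k+3\rho)$. By (1), the average over $i$ of the first two terms of (3) is therefore $r^pH(x)+O(N/\sqrt k)$.

For $i\ne j$, the covariance of $H^x(\sigma^i)$ and $H^x(\sigma^j)$ is $O(N\rho^2)$. So $\frac1k\sum H^x(\sigma^i)$ has variance $O(N/k)$. By concentration,
$$\frac1{kN}\log\int_{\mathcal T(x,r)}e^{\beta\sum_iH^x(\sigma^i)}$$
exceeds its mean by $t$ with probability at most $e^{-ckNt^2}$. Taking $t=C\sqrt{\log k/k}$ allows a union bound over $\mathcal N$. To bound the mean, drop the pairwise constraints and apply (4) to the finitely many values of $r$. This proves (6).

*Step 2: finding a center.* Call a $k$-tuple *regular* if its pairwise overlaps lie in one interval of length $1/k$. By Ramsey's theorem, every sufficiently long list of points contains a regular $k$-tuple. Hence $k$ i.i.d. samples from any measure are regular with probability at least some $\pi_k>0$ that depends only on $k$.

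Take a regular tuple in $\mathcal K$, and write its barycenter as $\bar r\bar x$ with $\bar x\in S_N$. Since the tuple lies in the cap, $\bar r\ge a$. Regularity gives $|R(\sigma^i,\sigma^j)-\bar r^2|\le4/k$ and $|\bar rR(\sigma^i,\bar x)-\bar r^2|\le6/k$. So the tuple belongs to $\mathcal T(x,r)$ for a nearby $(x,r)\in\mathcal N$. Applying this to samples from $\mu(\cdot\mid A\cap\mathcal K)$ gives
$$\pi_kZ(A\cap\mathcal K)^k\le\sum_{(x,r)\in\mathcal N}\int_{\mathcal T(x,r)\cap A^k}e^{\beta\sum_iH(\sigma^i)} .$$

Let $c_1=C'\sqrt{\log k/k}$ with $C'$ large, and suppose $Z(A\cap\mathcal K)>e^{N(F-c_1)}$. Apply (6) to the largest term of the sum. We obtain $(x,r)$ and a point $\sigma\in A$ with $|R(\sigma,x)-r|\le\rho$ such that
$$\big(F-U(r-\rho)\big)+\beta r^p\big(E_0-H(x)/N\big)\le2c_1 .$$
Both terms are at least $-o(1)$, and $r-\rho\ge a/2$.

For $k$ large, Lemma 7 now gives $|r-r_*|+\rho\le\delta/2$. Lemma 8(iii) gives $x'\in\mathcal D$ with $|x-x'|\le\delta\sqrt N/2$. Then $\sigma\in B_{x'}$, which contradicts $\sigma\in A$. ∎

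**Proposition 10.** *There is $c>0$ such that w.h.p. $Z(A)\le e^{N(F-c)}$.*

*Proof.* Choose $a$ with $\sqrt2a^{p/2}\le\alpha/8$, and take $c_1$ from Lemma 9. Put $\lambda^2=c_1/2$ and $c=\lambda^2\alpha/4$. Let $\mathcal E$ be the event that the conclusion of Lemma 9 holds and $Z(A)>e^{N(F-c)}$. On $\mathcal E$, the measure $\nu=\mu(\cdot\mid A)$ gives every $a$-cap mass at most $e^{-\lambda^2N}$.

Condition on $H\in\mathcal E$. Let $H'$ be an independent copy of the Hamiltonian, and let $X=\int e^{\lambda H'}d\nu$. Then $\mathbb EX=e^{\lambda^2N/2}$, and splitting at $|R|=a$ gives
$$\frac{\mathbb EX^2}{(\mathbb EX)^2}=\iint e^{\lambda^2NR^p}d\nu\,d\nu\le3e^{\lambda^2Na^p}.$$
By the Paley–Zygmund inequality, $X\ge\mathbb EX/2$ with probability at least $e^{-\lambda^2Na^p}/12$. Comparing this with the concentration of $\log X$ yields
$$\mathbb E\log X\ge\lambda^2N\big(\tfrac12-\sqrt2a^{p/2}\big)-O(\sqrt N).$$
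So, with conditional probability tending to one,
$$\frac1N\log\int e^{\beta H+\lambda H'}d\sigma\ge F+\frac{\lambda^2}2-\frac{3\lambda^2\alpha}8-o(1).$$

But $\beta H+\lambda H'$ has the law of $\sqrt{\beta^2+\lambda^2}\,H$. By (2), the left side is w.h.p. at most $F+\lambda^2/2-\lambda^2\alpha/2+o(1)$. Since $\alpha>0$, we conclude that $\mathbb P(\mathcal E)\to0$. ∎

## F Analysis of a Single Band

Parametrize $B_x$ by $(s,\tau)$, where $r=r_*+s/\sqrt N$ and $|s|\le\delta\sqrt N$. In these coordinates $|\nabla f|^2\asymp(\partial_sf)^2+|\nabla_\tau f|^2$.

Let $\bar Z=e^{NF}N^{-1/(2m)}$. If $x$ is a critical point, then (3) gives
$$e^{\beta H}d\sigma=\bar Z\,e^{\beta v_xr^p}D(s,\tau)\,ds\,d\tau,\qquad D(s,\tau)=\omega_N(s)\,e^{G_r(\tau)-N\xi_r(1)/2}, \tag{7}$$
where
$$\omega_N(s)=\frac{c_N}{\sqrt N(1-r^2)^{3/2}}\exp\Big(N(\Phi(r)-F)-\frac{\beta(r^p-r_*^p)\log N}{2\theta}\Big).$$
By (5), $ce^{-Cs^2}\le\omega_N(s)\le Ce^{-cs^2}$.

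The function $D$ depends only on $H^x$. In this appendix $x$ is a *fixed* point. Let $\mathcal Z=\iint D$, and let $\mu^\circ$ be the probability measure on $B_x$ with density $D/\mathcal Z$.

**Lemma 11.**

*(i) $\mathbb E\mathcal Z^2\le C$ and $\mathbb E\mathcal Z^{-1}\le C$.*

*(ii) W.h.p. $\mu^\circ(|R(\sigma,x)-r_*|>\delta/2)\le e^{-cN}$. Also, in probability,*
$$\sup_{w\in S_N}\int\big(R(\sigma,w)-r_*R(x,w)\big)^2\mu^\circ(d\sigma)\to0 .$$

*(iii) For each $\epsilon>0$ there is $K$ such that, for large $N$, $\mu^\circ$ satisfies $\mathrm{WPI}(K,\epsilon)$ with probability at least $1-\epsilon$.*

*Proof.* Write $t=R(\tau,\tau')$. By (5) and Cauchy–Schwarz, $|\operatorname{Cov}(G_r(\tau),G_{r'}(\tau'))|\le N\bar\xi t^2$ throughout the band. For uniform $\tau,\tau'$, the even moments of $\sqrt n\,t$ are at most those of a standard Gaussian. Since $\bar\xi<1/2$,
$$\iint(1+Nt^2)e^{N\bar\xi t^2}d\tau\,d\tau'\le C . \tag{8}$$

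(i) The bound on $\mathbb E\mathcal Z^2$ follows from (8). For the negative moment we use an argument of Talagrand [Tal11].

Let $Z_r=\int e^{G_r-N\xi_r(1)/2}d\tau$, viewed as a function of the standard Gaussian coefficients $g$. Then $\mathbb EZ_r=1$. By (8), both $\mathbb EZ_r^2$ and
$$\mathbb E\big[Z_r^2|\nabla_g\log Z_r|^2\big]=\iint N\xi_r(t)e^{N\xi_r(t)}d\tau\,d\tau'$$
are bounded. By the Paley–Zygmund and Markov inequalities, the set $\mathcal G=\{Z_r\ge\frac12,\ |\nabla_g\log Z_r|\le C\}$ has probability at least $c$.

Since $\log Z_r$ is convex in $g$, we have $\log Z_r(g)\ge-\log2-C\operatorname{dist}(g,\mathcal G)$. Gaussian concentration of the distance gives $\mathbb EZ_r^{-1}\le C$. Finally, $\mathcal Z^{-1}\le C\int_0^1Z_{r(s)}^{-1}ds$ by Jensen's inequality.

(ii) The bound on $\omega_N$ gives $\mathbb E\iint_{|s|>\delta\sqrt N/2}D\le e^{-cN}$ and $\mathbb E\iint s^2D\le C$. By (8), $\mathbb E[\mathcal Z^2\iint t^2d\mu^\circ d\mu^\circ]\le C/N$. For every unit vector $e$,
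$$\int\frac{\langle\tau,e\rangle^2}n\,d\mu^\circ\le\Big\|\int\frac{\tau\tau^\top}n\,d\mu^\circ\Big\|_F=\Big(\iint t^2d\mu^\circ d\mu^\circ\Big)^{1/2}.$$
Both claims follow from Markov's inequality and the tightness of $\mathcal Z^{-1}$.

(iii) Let $\Gamma(\tau)=(H_j(\tau)/\sqrt n)_{j=2}^p$. For each $\tau$ this is a standard Gaussian vector. Put $\gamma_0=\sqrt n\,(\gamma_j(r_*))_j$, and define
$$D_0(\tau)=e^{\langle\gamma_0,\Gamma(\tau)\rangle-|\gamma_0|^2/2},\qquad\Lambda(\tau)=|\Gamma(\tau)-\gamma_0| .$$
After normalization, $D_0\,d\tau$ is exactly the Gibbs measure on $S_n$ of the fixed mixture $\xi_{r_*}$. By Lemma 6 and Fact C, it satisfies $\mathrm{WPI}(C,\epsilon_N)$ w.h.p. By (1), $\Lambda$ is w.h.p. $C$-Lipschitz. Assume both events.

Let $d(s)=\sqrt N(\gamma_j(r))_j-\gamma_0$, so that $|d(s)|\le C(1+|s|)$. Then
$$D/D_0=\omega_N(s)\exp\big(\langle d(s),\Gamma-\gamma_0\rangle-|d(s)|^2/2\big).$$
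Fix constants $S,J\ge1$. On $\{|s|\le S,\ \Lambda\le J+1\}$, this ratio lies between $1/K_1$ and $K_1:=e^{C_SJ}$.

When the disorder is reweighted by $D_0(\tau)$, the vector $\Gamma(\tau)-\gamma_0$ is standard Gaussian in $\mathbb R^{p-1}$. Hence
$$\mathbb E\int_{\Lambda>J}D_0+\mathbb E\iint_{|s|\le S,\,\Lambda>J}D\le C_Se^{-J^2/8}. \tag{9}$$

Take a smooth $f$ with $|f|\le1$, and let $\mathcal I=\iint|\nabla f|^2D$. Let $\bar f(\tau)$ be the average of $f$ over $s\in[-S,S]$. Let $\chi\in[0,1]$ be a smooth function of $\Lambda$, with bounded derivative, that equals $1$ on $\{\Lambda\le J\}$ and $0$ on $\{\Lambda\ge J+1\}$. Let $f_0\in[-1,1]$ be the mean of $\bar f\chi$ under the normalization of $D_0$.

The Poincaré inequality on $[-S,S]$ and the weak inequality for $D_0$ give, respectively,
$$\iint_{|s|\le S,\,\Lambda\le J}(f-\bar f)^2D_0\le C_SK_1\mathcal I,$$
$$\int(\bar f\chi-f_0)^2D_0\le C_SK_1\mathcal I+C\int_{\Lambda>J}D_0+\epsilon_N\int D_0 .$$
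On $\{|s|\le S,\ \Lambda\le J\}$, use these bounds and $D\le K_1D_0$. Elsewhere, use $(f-f_0)^2\le4$. This gives
$$\iint(f-f_0)^2D\le C_SK_1^2\,\mathcal I+\mathrm{Err},$$
where $\mathrm{Err}$ does not depend on $f$. By (9),
$$\mathbb E\,\mathrm{Err}\le Ce^{-cS^2}+C_Se^{C_SJ}\big(e^{-J^2/8}+\epsilon_N\big).$$
This becomes arbitrarily small if we choose $S$, then $J$, then $N$ large. Divide by $\mathcal Z$, and use (i) and Markov's inequality. ∎

## G Analysis of Continuous-time Diffusion

For $x\in\mathcal C_L$, (7) shows that $d\mu_x/d\mu^\circ$ lies between $e^{-\beta|v_x|}$ and $e^{\beta|v_x|}$. By Fact B, $\max_{\mathcal C_L}|v_x|$ is tight. The transfer principle therefore gives parts (ii) and (iii) of Lemma 11 simultaneously for all $\mu_x$ with $x\in\mathcal C_L$.

*Proof of Theorem 2(a).* By Lemma 11(i), (7) and the transfer principle, $\max_{\mathcal C_L}\bar Z/Z(B_x)$ is tight. By Fact B, $\mathcal C_L$ is nonempty with probability close to one when $L$ is large. So $\bar Z/Z$ is tight.

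If $v_x\le0$, then (5) and (7) give $Z(B_x)\le\bar Ze^{\theta'v_x}\mathcal Z$. By Lemmas 8(i) and 11(i), for $L\ge0$,
$$\mathbb E\sum_{x\in\mathcal D,\ v_x<-L}\frac{Z(B_x)}{\bar Z}\le C\int_{-\infty}^{-L}e^{(\theta'-\theta)v}dv\le Ce^{-(\theta'-\theta)L}.$$
By Proposition 10, $Z(A)/\bar Z\to0$ in probability. Together these prove the first claim.

The same two lemmas bound the expected sum over $|v_x|\le L$ by $C_L$. With Fact B, this shows that $Z/\bar Z$ is tight. The remaining claims follow. ∎

*Proof of Theorem 2(b).* Apply Lemma 5 with $B=B_x$, using (1), Lemma 11(iii) and part (a). Letting $N\to\infty$ and then $\epsilon\to0$ gives
$$\max_{x\in\mathcal C_L}\int d_{TV}(\delta_\sigma P_T,\mu_xP_T)\,\mu_x(d\sigma)\to0\quad\text{in probability.}$$

It remains to compare $\mu_xP_T$ with $\mu_x$. The density of $\mu_xP_T$ with respect to $\mu$ is at most $1/\mu(B_x)$. Hence $d_{TV}(\mu_xP_T,\mu_x)=\mu_xP_T(B_x^c)$.

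For the stationary diffusion $(X_t)$ and any smooth $\chi$, the spectral theorem gives
$$\mathbb E\big[(\chi(X_T)-\chi(X_0))^2\mid H\big]\le2T\int|\nabla\chi|^2d\mu . \tag{10}$$
Choose $\chi=1$ on $\{|R(\cdot,x)-r_*|\le\delta/2\}$ and $\chi=0$ off $B_x$, with $|\nabla\chi|\le1$. Lemma 11(ii) then gives $\mu_xP_T(B_x^c)\le(1+2T)e^{-cN}$. This vanishes for $T\le e^{cN/2}$. ∎

**Lemma 12.** *Fix $L$. In probability, uniformly over $x,x'\in\mathcal C_L$:*

- *$R(x,x')\to0$ unless $x'=x$, or $p$ is even and $x'=-x$;*
- *$\mu_x(B_{x'})\to0$ if $x'\ne x$;*
- *$\iint|R(\sigma,\sigma')-qR(x,x')|\,d\mu_x\,d\mu_{x'}\to0$.*

*Proof.* Fix $\epsilon>0$. Cover the latitudes $r$ for which $|r|$ is $\epsilon$-far from $\{0,r_*\}$ by finitely many thin slabs. The bound (4) also applies to negative latitudes, since $H^{-x}=H^x$. By (3), Lemma 7, concentration and the transfer principle, these slabs around $x$ have exponentially small Gibbs mass.

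On the other hand, $\mu(B_{x'})$ is bounded below in probability. By Lemma 11(ii), $R(\sigma',x)$ concentrates at $r_*R(x,x')$ under $\mu_{x'}$. So $|R(x,x')|$ is close to $0$ or $1$.

If $R(x,x')$ is close to $1$, then $x'=x$ by Lemma 8(ii). If it is close to $-1$, we use $H(-x)=(-1)^pH(x)$. For even $p$, Lemma 8(ii) gives $x'=-x$. For odd $p$, this case contradicts (1). The other two claims now follow from Lemma 11(ii). ∎

*Proof of Theorem 1.* Write $\approx$ when the expected absolute difference vanishes as $N\to\infty$ and then $L\to\infty$.

*Reduction to the weights.* For $x\in\mathcal C_L$, let $B_x'$ be $B_x$ with the other bands of $\mathcal C_L$ removed. These sets are disjoint. Put $w_x=\mu(B_x')$ and $\hat w_x=\nu_{\rm sample}(B_x')$. By Theorem 2 and Lemma 12, we have $\sum w_x\approx1$ and
$$d_{TV}(\nu_{\rm sample}P_T,\mu)\approx\sum_{x\in\mathcal C_L}(w_x-\hat w_x)_+ .$$
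Given $H$, the right side has mean $\sum w_x\varphi(w_x)$, where $\varphi(w)=\mathbb E(1-\mathrm{Bin}(M,w)/(Mw))_+$. We extend $\varphi$ to a bounded continuous function on $\mathbb R$.

Let $V(\sigma)=\int(R(\sigma,\sigma')/q)^p\mu(d\sigma')$. Set $\iota=1$ for odd $p$ and $\iota=2$ for even $p$. In the even case $w_{-x}=w_x$. By Lemma 12, $(R(\sigma,\sigma')/q)^p$ is asymptotically $\{0,1\}$-valued under $\mu^{\otimes2}$, and $V\approx\iota w_x$ on $B_x'$. Therefore
$$\sum w_x\varphi(w_x)\approx\int\varphi(V/\iota)\,d\mu .$$
It remains to show that $V(\sigma)$, with $\sigma\sim\mu$, converges in law to $\mathrm{Beta}(1-m,m)$.

*The law of the weights.* We use the argument of Ghirlanda and Guerra [GG98]. Let $\langle\cdot\rangle$ average over independent replicas from $\mu$.

By (2) and Theorem 2(a), for small $\lambda$ of either sign, w.h.p. $\langle e^{\lambda(H-N\beta(1-\alpha))}\rangle\le e^{N\lambda^2/2+o(N)}$. Hence $\mathbb E\langle|H/N-\beta(1-\alpha)|\rangle\to0$.

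Write $R_{1l}=R(\sigma^1,\sigma^l)$, and let $f=\prod_{l=2}^k(R_{1l}/q)^p$. Gaussian integration by parts gives
$$\frac1N\mathbb E\langle fH(\sigma^1)\rangle=\beta\,\mathbb E\Big\langle f\Big(1+\sum_{l=2}^kR_{1l}^p-kR_{1,k+1}^p\Big)\Big\rangle .$$
With $a_k=\mathbb E\langle V^k\rangle$, this becomes
$$(1-\alpha)a_{k-1}=a_{k-1}+(k-1)q^pa_{k-1}-kq^pa_k+o(1).$$
So $ka_k=(k-m)a_{k-1}+o(1)$, which is the moment recursion of $\mathrm{Beta}(1-m,m)$. Since $V$ is bounded, this proves the limit. The claim for larger $T$ holds because the distance to $\mu$ is nonincreasing in time.

*The rate.* The standard bounds on the mean absolute deviation of a binomial give $\varphi(w)\le\min(1,(Mw)^{-1/2})$, with a matching lower bound up to a constant for $w\le1/2$. The density of $W$ is of order $w^{-m}$ near zero. Integration gives the three cases. ∎

## H Analysis of LMC with Approximate Score

**Learning the score.** For a tensor $\mathbf J$, let $H_{\mathbf J}$ be the Hamiltonian with coefficients $\mathbf J$ in place of $g$. Integration by parts on the sphere gives
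$$\int\big(|\nabla H_{\mathbf J}|^2+2\Delta H_{\mathbf J}\big)d\mu=\int|\nabla H_{\mathbf J}-\beta\nabla H|^2d\mu-\int|\beta\nabla H|^2d\mu .$$
Vanilla score matching minimizes the empirical version of the left side. We minimize over the ball $\|\mathbf J\|_F\le N^p$, which contains $\beta g$ w.h.p. This is a convex quadratic problem.

The loss has $N^{O(p)}$ coefficients, each bounded by $N^{O(p)}$ on $S_N$. By Chebyshev's inequality, $N^{O(p)}$ samples estimate it within $N^{-3}$ uniformly over the ball, w.h.p. The fitted field $\hat s=\nabla H_{\hat{\mathbf J}}$ then has $L_2(\mu)$ error at most $\epsilon_{\rm score}=1/N$.

**The sampler.** For $X\in\mathbb R^N\setminus\{0\}$ let $\bar X=\sqrt NX/|X|$. Draw $\sigma\sim\nu_{\rm sample}$ and a fresh radius $\varrho\sim\chi_N$, and set $X_0=\varrho\sigma/\sqrt N$. Iterate
$$X_{(k+1)h}=X_{kh}+h\Big(-X_{kh}+\frac{\sqrt N}{|X_{kh}|}\hat s(\bar X_{kh})\Big)+\sqrt{2h}\,\mathcal N(0,I)$$
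up to time $2T$, and output $\bar X_{2T}$.

*Proof of Corollary 3.* Let $(X'_t)$ be the Euclidean Langevin diffusion for $\tilde\mu(X)\propto e^{-|X|^2/2+\beta H(\bar X)}$, with the same initialization.

In polar coordinates, its radius is an autonomous stationary process $\varrho_t$. Its direction is the spherical Langevin diffusion run on the independent clock $\int_0^tN\varrho_u^{-2}du$. By Jensen's and Chebyshev's inequalities, this clock is at least $T$ at time $2T$, except with probability $2/N$. So the conditional law of $\bar X'_{2T}$ is within $d_{TV}(\nu_{\rm sample}P_T,\mu)+2/N$ of $\mu$.

Condition on $H$ and $\hat s$. The initialization samples are independent of $\hat s$, so after averaging over them $X'$ is stationary. The $L_2(\tilde\mu)$ error of the drift is at most $C\epsilon_{\rm score}$. On the event (1),
$$|\nabla\log\tilde\mu(X)-\nabla\log\tilde\mu(X'')|\le C\Big(1+\frac N{\min(|X|,|X''|)^2}\Big)|X-X''| .$$
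Also $\mathbb E(N/\varrho^2)^4\le C$, and $\mathbb E|X'_t-X'_u|^4\le CN^2h^2$ for $|t-u|\le h\le1$. So the mean squared difference between the two drifts along $X'$ is at most $C(\epsilon_{\rm score}^2+Nh)$.

As in [CCL+23, KV24, KLV25], Girsanov's theorem and Pinsker's inequality bound the expected distance between the two conditional laws by
$$C\sqrt{T(\epsilon_{\rm score}^2+Nh)} .$$
Take $T\asymp N\log N$ and $h\asymp(N\log N)^{-2}$, and apply Theorem 1. ∎

## I Failure Above the Critical Temperature

*Proof of Proposition 4.* Let $q_c=z/(1+z)$ and $\psi_\beta(r)=\beta^2r^p+r+\log(1-r)$. The derivative $\psi_\beta'$ has the sign of $\beta^2pr^{p-2}(1-r)-1$. At $\beta_c$, the larger zero of this expression is $q_c$, and $\psi_{\beta_c}(q_c)=0$.

So $\psi_{\beta_c}<0$ on $(0,1)\setminus\{q_c\}$, and $\psi_\beta<0$ on $(0,1)$ for $\beta<\beta_c$. The latter is the replica symmetry criterion of [Tal06]. It gives $Z=e^{o(N)}\mathbb EZ$ w.h.p.

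*The Franz–Parisi potential.* Fix $\sigma$, and reweight the disorder by $e^{\beta H(\sigma)}/\mathbb EZ$. Under this *planted* law, $H$ acquires the mean $\beta NR(\sigma,\cdot)^p$. Let $\mathcal F_\beta(r)$ be the limiting free energy of the slice $R(\sigma,\cdot)=r$, including its volume, minus $\beta^2/2$. Fact A gives
$$\mathcal F_\beta(r)=\beta^2r^p-\frac{\beta^2}2+\inf_\zeta\frac12\Big[\int_{r^2}^1\beta^2pt^{p-1}\zeta\,dt+\int_{r^2}^{\hat q}\frac{dt}{\hat\zeta}+\log(1-\hat q)\Big],$$
where $\zeta$ now ranges over distribution functions on $[r^2,1]$. The choice $\zeta_r=\mathbf 1_{[r,1]}$ shows that $\mathcal F_\beta(r)\le\psi_\beta(r)/2$.

At $(\beta_c,q_c)$ this choice is optimal. Indeed, the bracket is convex in $\zeta$, and its first variation at $\zeta_{q_c}$ is
$$t\mapsto\beta_c^2pt^{p-1}-\int_{q_c^2}^t\hat\zeta_{q_c}^{-2}.$$
This vanishes at $q_c$. It is decreasing, because $\beta_c^2p(p-1)t^{p-2}(1-\max(t,q_c))^2\le\frac{p-1}{1+z}<1$. So it has the same sign as $\zeta-\zeta_{q_c}$ for every competitor $\zeta$. Thus $\mathcal F_{\beta_c}(q_c)=0$. By continuity, $\mathcal F_\beta(q_c)\to0$ as $\beta\uparrow\beta_c$.

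*Consequences for $\mu$.* For any set $E$ depending on $H$, we have $\mathbb E[Z\mu(E)]=\mathbb EZ\cdot\mathbb P_{\rm planted}(\sigma\in E)$, with $\sigma$ uniform. So exponential bounds under the planted law pass to $\mu$ w.h.p., at a cost $e^{o(N)}$.

Cut intervals of latitudes into thin slabs and use concentration. We obtain $c_0>0$ and $\beta_1<\beta_c$ such that for each $\beta\in(\beta_1,\beta_c)$, w.h.p.:

1. $\mu^{\otimes2}(R\in[q_c/2,3q_c/4])\le e^{-c_0N}$. Here $c_0$ is uniform in $\beta$, since $\psi_\beta\le\psi_{\beta_c}<0$ on this interval.
2. For all but an $o(1)$ fraction of $\sigma\sim\mu$, we have $\mu(R(\sigma,\cdot)\ge3q_c/4)\ge e^{-c_0N/2}$.
3. $\mu^{\otimes2}(R\ge q_c^2/8)\le e^{-c_2N}$ for some $c_2=c_2(\beta)>0$.

*Trapping.* Given a data point $\sigma$, draw an auxiliary center $\sigma^0\sim\mu(\cdot\mid R(\sigma,\cdot)\ge3q_c/4)$. By item 2, outside an event of probability $o(1)$, the law of $(\sigma,\sigma^0)$ is at most $e^{c_0N/2}\mu^{\otimes2}$.

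Apply (10) to a cutoff of $R(\sigma^0,\cdot)$ between $q_c/2$ and $3q_c/4$, and use item 1. The diffusion from $\sigma$ then lies in the $(q_c/2)$-cap around $\sigma^0$ at time $T$, except with probability $o(1)+2Te^{-c_0N/2}$.

Two independent samples from $\mu$ conditioned on such a cap have mean overlap at least $q_c^2/4$. So their overlap is at least $q_c^2/8$ with probability at least $q_c^2/8$. By item 3, every such cap has mass at most $Ce^{-c_2N/2}$.

Take $c<\min(c_0,c_2)/2$. Then $\nu_{\rm sample}P_T$ puts mass $1-o(1)$ on a union of $M$ caps whose total $\mu$-mass is $o(1)$. ∎
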